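# How Many Graphs Must Be Aligned at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal G$-align distance of Safavi and Bento scores a collection of graphs by the cost of its best consistent alignment. Since joint alignment is expensive, it is natural to align only a random sample of the collection. Samples of two graphs already give the normalized score, on average, up to a factor of two. We ask how large the samples must be to do better, and show that for graphs with $m$ nodes the answer is $\Theta(m\log m)$. For every $\varepsilon>0$, samples of size $C_\varepsilon m\log m$ give the score, on average, up to a factor $1+\varepsilon$. Samples of size $c_\varepsilon m\log m$ can be wrong by a factor $2-\varepsilon$ under edit distance, and $\sqrt2-\varepsilon$ under the Frobenius norm. The lower bound holds for simple unweighted graphs, and for every estimator, regardless of its running time.

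## 1 Introduction

Two graphs on $m$ nodes, with adjacency matrices $A$ and $A'$, can be compared through

$$d(A,A')=\min_P\|AP-PA'\|_p,$$

where $P$ ranges over permutation matrices and $\|\cdot\|_p$ is the entrywise norm. For $p=1$ this is twice the edge edit distance, and for $p=2$ the norm is the Frobenius norm. Safavi and Bento [1] extend $d$ to $n$ graphs. Their $\mathcal G$-align distance $d_{\mathcal G}$ minimizes the sum of all pairwise costs subject to *alignment consistency*, $P_{i,j}P_{j,l}=P_{i,l}$. This constraint couples all the graphs, so it matters whether its effect can be seen in small groups.

**Aligning in small groups:** Draw $k$ graphs from the collection, align them jointly and optimally, and record the average cost per pair. The result is optimistic, because the alignment is fitted to these $k$ graphs alone. For orthogonal alignments of undirected graphs under the Frobenius norm there is no such bias, since $d_{\mathcal G}$ is then the sum of the pairwise distances [1, App. A]. For permutations the bias is at most a factor of two.

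This raises three questions.

1. How large must $k$ be for the bias to become small? Does the answer depend on $n$?
2. Do moderately large groups at least improve on the factor of two?
3. Can a different use of the sampled graphs remove the bias?

We show that (a) order $m\log m$ graphs suffice, whatever $n$ is; (b) under edit distance, groups of smaller order are asymptotically no better than pairs in the worst case; and (c) the same obstruction applies to every estimator. The main contribution is the lower bound in (b) and (c), which is optimal both in the order of $k$ and, for edit distance, in the factor lost.

## 2 Related work

The factor of two comes from the center-star argument of Gusfield [2] for sequences. Bafna, Lawler and Pevzner [3] improve it to $2-k/n$ using alignments of $k$ sequences, a gain that vanishes as $n$ grows. For graphs, Shayestehfard, Brooks and Ioannidis [4] accelerate the relaxed $\mathcal G$-align distance by working in small groups. Hu et al. [5] give conditions under which locally consistent matchings are globally consistent. Jain [6] relates multiple alignment to the mean of unlabeled graphs. None of these works determines the group size needed to approximate the score.

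The closest general result is the subsampling theorem of Barak, Hardt, Holenstein and Steurer [7, Thm. 4.1], which extends [8]. It states that $\varepsilon^{-O(1)}\log q$ random variables preserve, up to an additive $\varepsilon$, the expected value of a dense constraint problem with bounded payoffs and alphabet size $q$. Taking $q=m!$ already suggests the order in our upper bound. However, the error is then measured against the worst alignment, whose cost can far exceed the optimum. We obtain a relative error by approximating a mean with a few sampled points, as in [9]. We know of no earlier lower bound of matching order for graph alignment.

Our construction borrows several tools. It encodes linear equations with the gadgets of Cai, Fürer and Immerman [10], and uses the robust asymmetry of random graphs, as studied by Goldreich and Wigderson [11]. Its linear system combines error reduction in the style of Spielman [12], nested codes as in Kumar and Mon [13], the tensor test of Arora et al. [14], and Dinur's alternation of amplification and alphabet reduction [15]. We prove the versions that we need.

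## 3 Notation and preliminaries

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $m$ | number of nodes | $\mathcal A$ | collection $(A_1,\dots,A_n)$ |
| $n$ | number of graphs | $D$ | score of the collection |
| $k$ | sample size | $D_k$ | expected score of a sample |

Throughout, $1\le p\le2$ and $[n]=\{1,\dots,n\}$. A *relabeling* of $A$ is a matrix $Q^\top AQ$, with $Q$ a permutation matrix. Consistent alignments are exactly those of the form $P_{i,j}=Q_iQ_j^\top$ [1, Lemma 2]. Hence

$$d_{\mathcal G}(A_1,\dots,A_n)=\min\sum_{i<j}\|X_i-X_j\|_p,$$

where each $X_i$ ranges over the relabelings of $A_i$.

**Definition 1.** A *sample* of size $k\ge2$ from $\mathcal A$ is a list $A_{i_1},\dots,A_{i_k}$ with independent uniform indices. We define

$$D(\mathcal A)=\frac{2}{n^2}\,d_{\mathcal G}(A_1,\dots,A_n),\qquad D_k(\mathcal A)=\binom k2^{-1}\mathbb E\,d_{\mathcal G}(A_{i_1},\dots,A_{i_k}).$$

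For simple graphs $G,G'$ on the same node set, $\operatorname{ed}(G,G')$ is the number of edges that belong to exactly one of them. No relabeling is involved. Their adjacency matrices are at distance $(2\operatorname{ed}(G,G'))^{1/p}$.

## 4 The $\mathcal G$-align distance from samples

### 4.1 A first attempt: pairs

**Lemma 1.** For every collection and every $k\ge2$, we have $D_2\le D_k\le D\le2D_2$.

*Proof.* In a joint alignment, each pair costs at least its distance $d$, which gives the first inequality. Restricting optimal relabelings of $\mathcal A$ to the sample gives the second. For the third, align every graph optimally to $A_l$. By the triangle inequality, this costs at most $(n-1)\sum_i d(A_i,A_l)$. Averaging over $l$ gives

$$d_{\mathcal G}(A_1,\dots,A_n)\le2\sum_{i<j}d(A_i,A_j).\tag{1}$$

This is the third inequality. ∎

### 4.2 A better approach: samples of size $m\log m$

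**Theorem 1.** There is an absolute constant $C$ such that, for $m\ge2$, $0<\varepsilon<1$ and $k\ge C\varepsilon^{-3}m\log(m/\varepsilon)$, every collection of real $m\times m$ matrices satisfies
$$D\le(1+\varepsilon)D_k.$$

The proof, in Appendix A, also produces the alignment. One aligns the sample jointly, keeps $O(1/\varepsilon)$ of its members, and aligns each graph of the collection to these separately.

### 4.3 Smaller samples do not help

**Theorem 2.** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $m$, some collection of simple graphs on $m$ nodes satisfies
$$D\ge(2^{1/p}-\varepsilon)D_k\qquad\text{for all }2\le k\le c_\varepsilon m\log m.$$

By Lemma 1, the constant $2$ for $p=1$ cannot be improved. The next theorem shows that the loss is caused neither by the choice of estimator nor by outliers.

**Theorem 3.** For every $1\le\alpha<2^{1/p}$ there are $c_\alpha,C_\alpha>0$ such that the following holds for all large $m$. No randomized procedure, given a sample of size at most $c_\alpha m\log m$, outputs a number in $[D/\alpha,D]$ with probability at least $2/3$ for every collection of simple graphs on $m$ nodes with $\max_{i,j}d(A_i,A_j)\le C_\alpha D$.

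## 5 The hard collection

Each graph that we build represents one linear claim about a secret of $\Theta(m\log m)$ bits. Graphs whose claims hold for a common secret can be aligned well. A small sample of arbitrary claims has such a secret with high probability, but the collection of all claims does not. The secret consists of $\Theta(\log m)$ words of length $\Theta(m)$. A matching between nodes stores all the words, and the symmetries of a common frame verify a claim about any one of them.

Fix an integer $B>4$. Let $\delta=B^{-4}$ and $\Sigma=\mathbb F_2^u$, where $2^u\ge1/\delta$. From here on, implicit constants may depend on $B$, and $o(1)$ refers to $m\to\infty$.

### 5.1 A linear system that verifies claims

We use a homogeneous linear system over $\mathbb F_2$ with at most three variables per equation. Its variables include the bits of an *input* $(S,y)\in\Sigma^h\times\Sigma$. Each equation $q$ carries a positive integer $\lambda_q$. The *defect* of an assignment is the sum of $\lambda_q^2$ over the equations that it violates.

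The system comes with $K$ *tests*, each a list of $r$ distinct non-input variables. We write $g_\tau\in\mathbb F_2^r$ for the values that an assignment $g$ gives to test $\tau$, and we put $N=2^rK$. A *query* is a triple $a\in[h]^3$, and its answer is $S(a)=S_{a_1}+S_{a_2}+S_{a_3}$. For each query and test there is a *mask* $M_{a,\tau}\subseteq[r]$. We say that $g$ *passes* $\tau$ for $a$ if $g_\tau$ vanishes on $M_{a,\tau}$.

**Lemma 2.** There are an absolute integer $b$ and an integer $r=O(1)$ with the following property. For every $h=b^L$, $L\ge2$, there are such a system with $K=\Theta(h)$, a subspace $\mathcal C\subseteq\Sigma^h$, and a set $I\subseteq[h]$ with $|I|\ge h/2$, such that:

1. $\mathcal C$ projects onto $\Sigma^I$. The number of variables and $\sum_q\lambda_q$ are $O(h)$.
2. Every input in $\mathcal C\times\Sigma$ extends to a solution. If $y=S(a)$, it extends to a solution that passes all tests for $a$.
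3. An assignment with input $(0,y)$, $y\ne0$, and defect at most $16N$ passes at most $\delta K$ tests for each query.

The proof is in Appendix B. For each $S\in\mathcal C$ fix a solution $E(S)$ with input $(S,0)$. For each $y\in\Sigma$ fix a solution $F(y)$ with input $(0,y)$.

### 5.2 The frame

Let $J=\lfloor(\log_2K)/(2r)\rfloor$, $R=3^r$ and $\ell=BR$. Give each test a *label* $o_\tau=(o_\tau^1,\dots,o_\tau^J)\in(\mathbb F_2^r)^J$, to be chosen in Lemma 5. The *frame* is the following graph, whose nodes are divided into *classes*.

- Each non-input variable $v$ has one class. It consists of two sets $v^0,v^1$, each of size $\lambda_v=\max(\{\lceil16/\delta\rceil\}\cup\{\lambda_q:v\text{ occurs in }q\})$.
- Each equation $q$ has one class. For each assignment $\beta$ to its non-input variables that satisfies it under zero input, the class has $\lambda_q$ nodes. They are joined to all of $v^{\beta(v)}$, for each such variable $v$.
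- There are *layers* $V_0,\dots,V_\ell$, each a copy of $[K]\times\mathbb F_2^r$. The node $(\tau,w)\in V_0$ is joined to all of $v^{w_i}$ when $v$ is the $i$th variable of test $\tau$. Classes in $V_0$ are given by $\tau$, and classes in $V_\ell$ by the pair $(o_\tau,w)$. Every other layer is one class.

These are $N_0=\Theta(h)$ nodes. Choose the largest $h$ with $101N_0\le m$, so that $h$ and $N$ are $\Theta(m)$. The remaining $m-N_0$ nodes are *anchors*. They carry a fixed graph, and all nodes of a class are joined to the same set of anchors.

A solution $g$ with zero input induces an automorphism of the frame. It sends $v^i$ to $v^{i+g(v)}$, shifts each assignment $\beta$ by $g$, and sends $(\tau,w)\in V_0$ to $(\tau,w+g_\tau)$. The next lemma, proved in Appendix C, is a robust converse.

**Lemma 3.** For large $m$ and any labels, the edges at the anchors can be chosen so that the following holds. Let $G,G'$ be obtained from the frame by adding edges between consecutive layers, and let $\phi$ be a permutation with $\operatorname{ed}(\phi G,G')<8N$. Then $\phi$ preserves every class. Moreover, there is an assignment $g$ with zero input and defect at most $16N$ such that $\phi(\tau,w)=(\tau,w+g_\tau)$ for all but at most $\delta N$ nodes of $V_0$.

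### 5.3 Cut strands

A *strand* is a path that visits $V_0,\dots,V_\ell$ in order. For $c\in[B]$, *window* $c$ consists of the $R$ steps from $V_{(c-1)R}$ to $V_{cR}$. We identify the positions $1,\dots,R$ in a window with the words in $\{0,1,*\}^r$. We write $w|_M$ for the word obtained from $w$ by placing $*$ outside $M$.

**Definition 2.** For $x=(c,j,a,y)\in[B]\times[J]\times I^3\times\Sigma$, the graph $G_x$ is obtained from the frame in two steps. First, add $N$ disjoint strands, joining each $(\tau,w)\in V_0$ to $(\tau,w+F(y)_\tau)\in V_\ell$. Second, from the strand that ends at $(\tau,w')$, delete the edge of window $c$ at position
$$(w'+o_\tau^j)|_{M_{a,\tau}}.$$
We call this the *cut position* of the strand and of its left and right *pieces*. We write $c(x)=c$.

Let $\mathcal A$ consist of all the $G_x$. For a *secret* $\mathbf S=(S^1,\dots,S^J)\in\mathcal C^J$, let $\mathcal A_{\mathbf S}$ consist of those with $y=S^j(a)$. The secret is always uniformly random. The following lemmas are proved in Appendices D, E and F.

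**Lemma 4.** For $k\le J|I|/200$, a sample of size $k$ from $\mathcal A$ and one from the random collection $\mathcal A_{\mathbf S}$ are at total variation distance $o(1)$.

**Lemma 5.** The labels can be chosen so that, with probability $1-o(1)$, the graphs in $\mathcal A_{\mathbf S}$ have relabelings $H_x$ with $\mathbb E_{x,z}\operatorname{ed}(H_x,H_z)\le(2+o(1))N$.

**Lemma 6.** All relabelings $H_x$ of the graphs in $\mathcal A$ satisfy
$$\mathbb E_{x,z}\min\{\operatorname{ed}(H_x,H_z),4N\}\ge4N(1-4/B).$$

Here $x$ and $z$ are independent uniform members of the collection in question.

*Proof of Theorems 2 and 3.* Since $t^{1/p}\ge t$ on $[0,1]$, Lemma 6 gives
$$D(\mathcal A)\ge(1-4/B)(8N)^{1/p}.$$
Lemma 5 and Jensen's inequality give, with probability $1-o(1)$,
$$D(\mathcal A_{\mathbf S})\le(1+o(1))(4N)^{1/p}.$$
Without any relabeling, $\operatorname{ed}(G_x,G_z)\le2\ell N$. All pairwise distances and normalized scores are therefore $O(N^{1/p})$. For $k\le J|I|/200=\Theta(m\log m)$, Lemmas 4 and 1 now give
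$$D_k(\mathcal A)\le\mathbb E_{\mathbf S}D_k(\mathcal A_{\mathbf S})+o(N^{1/p})\le(1+o(1))(4N)^{1/p}.$$
Taking $B>8/\varepsilon$ proves Theorem 2.

For Theorem 3, choose $B$ with $2^{1/p}(1-4/B)>\alpha$. By Lemma 7 below, graphs cut in different windows differ in at least $2N$ edges under all relabelings. Thus $\mathcal A$ and every $\mathcal A_{\mathbf S}$ have $D=\Omega(N^{1/p})$, and satisfy the condition on $\max d$. A successful procedure would output at least $D(\mathcal A)/\alpha$ with probability at least $2/3$ on $\mathcal A$. It would do so with probability at most $1/3+o(1)$ on $\mathcal A_{\mathbf S}$. This contradicts Lemma 4. ∎

## 6 Where the factor of two comes from

Two perfectly aligned strands, cut in different windows, differ in two edges. We now show that two more edges are paid unless the strands agree elsewhere and the pieces at the cuts fit together.

Fix relabelings $H_x$. In a window $c\ne c(x)$, each strand of $H_x$ defines a *link*: the triple formed by $c$ and the first and last nodes of the strand in that window. Call $x$ and $z$ *close* if $\operatorname{ed}(H_x,H_z)<4N$. By Lemma 3, close graphs have the same layers, as sets of nodes.

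Let $x,z$ be close, with $c(x)\ne c(z)$. Follow the links of $H_z$, except in window $c(z)$, where we follow those of $H_x$. This gives $N$ disjoint *routes* from the first layer to the last. A route is *shared* if all its links outside windows $c(x)$ and $c(z)$ belong to both graphs. Exchanging $x$ and $z$ gives the same shared routes. Let $\mu(x,z)$ be the number of shared routes whose two ends lie on pieces of $H_x$ with equal cut positions.

**Lemma 7.** If $x,z$ are close and $c(x)\ne c(z)$, then
$$\operatorname{ed}(H_x,H_z)\ge4N-\mu(x,z)-\mu(z,x)\ge 2N.$$

*Proof.* Let $N'$ be the number of shared routes. Every other route has a link of $H_z$, outside the two cut windows, that is not a link of $H_x$. The corresponding path contains an edge missing from $H_x$. Both graphs have equally many edges in these windows, so the windows contribute at least $2(N-N')$.

In window $c(x)$, let $f$ be the number of edges of $H_x$ missing from $H_z$. Then $N+f$ edges of $H_z$ are missing from $H_x$, and the window contributes $N+2f$. Each of the $N$ paths of $H_z$ across the window has a missing edge. Hence at most $f$ of them have more than one.

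Such a path starts on a left piece of $H_x$ and ends on a right piece. Let their cut positions be $\kappa$ and $\kappa'$. If the only missing edge is at position $t$, then $\kappa'\le t\le\kappa$. If also $\kappa\ne\kappa'$, then one of the two pieces has an edge at position $t$. That edge is not in $H_z$, and we charge the path to it. An edge of a left piece can be charged only by the path through its left endpoint. An edge of a right piece can be charged only by the path through its right endpoint. Thus at most $f$ paths are charged.

Altogether, at most $2f$ paths have $\kappa\ne\kappa'$. The window therefore contributes at least $N+N'-\mu(x,z)$. Likewise, window $c(z)$ contributes at least $N+N'-\mu(z,x)$. Adding the three contributions proves the lemma. ∎

## 7 Future work

Our constants are far from practical, and the correct dependence on $\varepsilon$ is open. For $p>1$, we have not determined the largest factor that small samples can lose. It would also be useful to find the corresponding threshold for the semidefinite relaxation of $d_{\mathcal G}$ in [1], to which our proofs do not apply, and for graphs of bounded degree.

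## A Proof of Theorem 1

Write $\rho(X,Y)=\|X-Y\|_p$, and extend $\rho$ to pairs of finitely supported distributions by taking independent draws. For $1\le p\le2$, the metric $\sqrt\rho$ embeds isometrically in Hilbert space [16]. Expanding the squared distance between two means gives

$$\rho(\nu',\nu')\le2\rho(\nu',\nu)-\rho(\nu,\nu).\tag{2}$$

Let $t=\lceil2/\varepsilon\rceil$. A *core* $Y$ is an ordered choice of $t$ distinct sample positions, with a permutation for each. It gives relabeled matrices $Y_1,\dots,Y_t$, whose uniform distribution we denote by $\nu_Y$. There are at most $(k\,m!)^t$ cores. Define

$$f_Y(i)=\min_X\rho(X,\nu_Y),\qquad g_Y(i)=f_Y(i)-d(A_i,Y_1),\qquad\Delta_Y=\rho(Y_1,\nu_Y),$$

where $X$ ranges over the relabelings of $A_i$. The triangle inequality gives $|g_Y|\le\Delta_Y$.

Let $\operatorname{pop}$ denote the average over $i\in[n]$, and $\operatorname{emp}$ the average over the $k-t$ sample positions outside the core. Applying (2) to the minimizers $X$ gives, for every core,

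$$D\le2\operatorname{pop}f_Y-\rho(\nu_Y,\nu_Y).\tag{3}$$

Let $W$ be the maximum of $0$ and all the ratios $(\operatorname{pop}g_Y-\operatorname{emp}g_Y)/\Delta_Y$, with $0/0=0$. It is a symmetric function of the sample. Fix a core, and condition on $i_1,i_2$ and on the indices at its positions. Its ratio is an average of $k-t$ terms. At most two of them are fixed, and each is at most $2$. The others are independent, centered, and confined to intervals of length $2$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E[W\mid i_1,i_2]\le\omega:=\frac4{k-t}+\sqrt{\frac{2\ln(1+(k\,m!)^t)}{k-t}}.$$

Now align the sample optimally, let $\widehat D$ be its average cost per pair, and form $Y$ from $t$ uniformly random positions of this alignment. Conditionally on the sample, both $\operatorname{emp}f_Y$ and $\Delta_Y$ have mean at most $\widehat D$, while $\rho(\nu_Y,\nu_Y)$ has mean $(1-1/t)\widehat D$. Also,

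$$\operatorname{pop}f_Y\le\operatorname{emp}f_Y+(\operatorname{pop}-\operatorname{emp})\,d(\cdot,Y_1)+W\Delta_Y.$$

The middle term does not depend on the relabelings, so its unconditional mean is zero. Taking expectations in (3), we obtain

$$D\le(1+1/t)D_k+2\,\mathbb E[W\widehat D].$$

By (1) applied to the sample, and by the symmetry of $W$,

$$\mathbb E[W\widehat D]\le2\,\mathbb E[W\,d(A_{i_1},A_{i_2})]\le2\omega D_2\le2\omega D_k.$$

Thus $D\le(1+1/t+4\omega)D_k$. For large enough $C$, the hypothesis on $k$ gives $\omega\le\varepsilon/8$. ∎

## B Proof of Lemma 2

### B.1 Two tools

**Sampling.** Suppose that each of $W$ events has probability at least $\theta$. For any integer $Q\ge\eta^{-2}\ln(2W)$, some list of $Q$ outcomes gives every event frequency at least $\theta-\eta$. This follows from Hoeffding's inequality and a union bound.

The *density* of a binary vector is its fraction of ones. If it is at least $\xi$, then a random linear combination of $\lceil1/\xi\rceil$ random coordinates equals $1$ with probability at least $(1-1/e)/2>0.3$. Sampling with $\eta=0.05$ gives the following.

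> (∗) Given $W$ vectors of density at least $\xi$, and $Q\ge400\ln(2W)$, some matrix with $Q$ rows and at most $\lceil1/\xi\rceil$ ones per row maps each of them to a vector of density at least $1/4$.

**Switches.** A *switch* is a pair of variables, one of which is selected by the query. It *fires* if the selected variable equals $1$.

Let $w$ be a vector of $s$ variables, and let $M\subseteq[s]$ depend on the query. The *gadget* for $w$ has a new $s\times s$ matrix $T$ of variables, with zero diagonal. For each $\alpha,\beta\in\mathbb F_2^s$ it has a switch, whose two new variables are constrained to equal

$$\alpha^\top T\beta\qquad\text{and}\qquad\alpha^\top T\beta+w^\top\beta.$$

The second is selected exactly when $\alpha^\top\mathbf 1_M=1$. The equations do not depend on the query, and the selected value is $\alpha^\top(T+\mathbf 1_Mw^\top)\beta$.

If $w$ vanishes on $M$, the choice $T=\mathbf 1_Mw^\top$ is allowed, and no switch fires. Otherwise $T+\mathbf 1_Mw^\top$ has a nonzero diagonal. In that case at least a quarter of the $4^s$ switches fire, provided the equations of the gadget hold.

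### B.2 Reading one bit

Put $\Lambda=100\cdot4^{80}$ and $b=2\Lambda$. For $0\le i\le L$, let $h_i=b^{L-i}$ and $\gamma_i=\gamma2^{-i}$. Here $\gamma\in(0,1)$ is an absolute constant so small that
$$\sum_{i\ge1}801\gamma_i\ln(e/\gamma_i)\le1/2.$$

For $1\le i\le L$, we obtain two matrices from (∗). Both have $h_i$ columns and $O(2^i)$ ones per row.

- The matrix $\Phi_i$ handles the vectors with density in $(\gamma_i/(4b),\gamma_i]$. If $\gamma_ih_i<1$, there are no such vectors, and it has no rows. Otherwise there are at most $(e/\gamma_i)^{\gamma_ih_i}$ of them, and it has $\lceil800\gamma_ih_i\ln(e/\gamma_i)\rceil$ rows.
- The matrix $\Psi_i$ handles all vectors of density at least $\gamma_i/2$, and has $800h_i$ rows.

Let $\mathcal C_0\subseteq\mathbb F_2^h$ consist of the words whose $b^i$ consecutive blocks of length $h_i$ lie in $\ker\Phi_i$, for every $i\ge1$. Its codimension is at most $h/2$. It therefore projects onto some set $I$ of at least $h/2$ coordinates. Let $\mathcal C=\mathcal C_0^u$.

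We first build a system that reads one coordinate of a binary input word $U_0$. It has vectors of variables $U_i\in\mathbb F_2^{h_i}$. Write $U_{i-1}[c]$ for the $c$th of the $b$ blocks of $U_{i-1}$. The queried coordinate is specified by successive block choices $\iota_1,\dots,\iota_L\in[b]$. Level $i$ consists of the following *units*.

1. Each row of $\Phi_i$ gives the corresponding equation of $\Phi_iU_i=0$.
2. Each row $\psi$ of $\Psi_i$ gives variables $w_c=\psi(U_i+U_{i-1}[c])$, for $c\in[b]$, together with their gadget for the mask $\{\iota_i\}$. These switches form a list $\mathcal N_i$ of length $800\cdot4^bh_i$.
3. Put $\mathcal T_L=\mathcal N_L$. For $i<L$, take $100(|\mathcal T_{i+1}|+|\mathcal N_i|)$ tuples, each containing $20$ switches from each of these two lists. By sampling with $\theta=0.6$ and $\eta=0.1$, we can ensure that any set containing at least $1/20$ of either list meets at least half of the tuples. Each tuple gives the gadget for its $80$ variables, with the selected variables as mask. These switches form the list $\mathcal T_i$.

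Since $|\mathcal T_i|=\Lambda(|\mathcal T_{i+1}|+|\mathcal N_i|)$ and $b=2\Lambda$, downward induction gives $|\mathcal T_i|\le2\Lambda|\mathcal N_i|$. Split long equations into equations of at most three variables, using new partial sums within each unit. Level $i$ then has $O(2^ih_i)$ equations and variables.

If $U_0\in\mathcal C_0$, we can take $U_i=U_{i-1}[\iota_i]$, and choose the gadget matrices from level $L$ down to level $1$ so that no switch fires. Then $U_L$ is the queried bit.

**Lemma 8.** Suppose that $U_0=0$, that $U_L=1$, and that fewer than $\gamma_ih_i$ equations of each level $i$ are violated. Then at least $1/20$ of the switches in $\mathcal T_1$ fire.

*Proof.* The density of $U_i$ is never in $(\gamma_i/(4b),\gamma_i]$. Otherwise a quarter of the rows of $\Phi_i$, more than $\gamma_ih_i$, would each contain a violated equation.

Suppose that every $U_i+U_{i-1}[\iota_i]$ has density below $\gamma_i/2$. If $U_{i-1}$ has density at most $\gamma_{i-1}/(4b)$, then its blocks have density at most $\gamma_i/2$. So $U_i$ has density at most $\gamma_i$, and hence at most $\gamma_i/(4b)$. By induction $U_L=0$, a contradiction.

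Thus, for some $i$, at least $200h_i$ rows $\psi$ satisfy $\psi(U_i+U_{i-1}[\iota_i])=1$. At least $199h_i$ of their units have no violated equation. So a fraction at least $199/3200>1/20$ of $\mathcal N_i$ fires.

If at least $1/20$ of $\mathcal N_i$ or of $\mathcal T_{i+1}$ fires, with $i<L$, then at least half of the tuples at level $i$ contain a firing switch. Fewer than a quarter of the tuples have a violated equation. Hence at least $1/16$ of $\mathcal T_i$ fires. This propagates to $\mathcal T_1$. ∎

### B.3 Completing the system

Take $3u$ copies of this system, one for each entry of the query and each bit of $\Sigma$. For each bit, require that the three variables $U_L$ add up to that bit of $y$. Split these equations as before and assign them to level $L$.

Let $t=\lceil20\ln(2/\delta)\rceil$ and $K=\lceil4\delta^{-2}|\mathcal T_1|\rceil=\Theta(h)$. By sampling with $\eta=\delta/2$, there are $K$ lists of $t$ positions in $\mathcal T_1$ such that any set containing at least $1/20$ of the positions meets all but $\delta K$ of the lists. Each list defines a test, which consists of the variables of these switches in all copies. Remove repetitions, and pad with new variables to length $r=6ut$. The mask marks the selected variables.

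For equations of level $i$, put
$$\lambda_q=\left\lceil\sqrt{17N/(\gamma_ih_i)}\right\rceil=O((2b)^{i/2}).$$
Then $\sum_q\lambda_q=O(h\sum_i(8/b)^{i/2})=O(h)$, which proves part 1.

For part 2, any input extends to a solution as follows. Set $U_i=0$ for $0<i<L$, and choose the variables $U_L$ to give $y$. This is allowed because $\Phi_L$ has no rows. Set the gadget matrices and padding variables to zero, and compute the remaining variables from their equations. If $y=S(a)$, use instead the assignment described before Lemma 8 in each copy.

For part 3, a defect of at most $16N$ leaves fewer than $\gamma_ih_i$ violated equations at level $i$. In particular, there are none at level $L$. Since $y\ne0$, some copy has $U_L=1$. Lemma 8 and the choice of the tests finish the proof. ∎

## C Proof of Lemma 3

Let $Z=m-N_0\ge100N_0$ be the number of anchors, so that $8N\le0.08Z$. Put a uniformly random graph on the anchors. Join each class to an independent uniform subset of a fixed set of $\lfloor Z/4\rfloor$ anchors. With probability $1-o(1)$:

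1. every anchor has at least $0.4Z$ anchor neighbors;
2. the subsets of any two classes differ in at least $0.1Z$ anchors;
3. every nonidentity permutation of the anchors changes their graph in at least $(Z-2)/12$ pairs.

The first two statements follow from Hoeffding's inequality and a union bound. For the third, a permutation that moves $t\ge2$ anchors moves at least $t(Z-2)/2$ pairs. Along its cycles on pairs, we can choose at least $t(Z-2)/6$ disjoint couples, each made of a pair and its image. The members of a couple differ in adjacency with probability $1/2$, independently across couples. The probability that fewer than a quarter differ is at most $e^{-t(Z-2)/48}$. A union bound over at most $Z^t$ permutations for each $t$ proves the statement.

Fix such a choice. Non-anchors have degree at most $0.26Z$, and $\phi$ preserves degrees up to $0.08Z$. Hence it maps anchors to anchors. It fixes each of them by statement 3, and then preserves each class by statement 2.

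For each variable $v$, the map $\phi$ moves equally many nodes from $v^0$ to $v^1$ as from $v^1$ to $v^0$. We can therefore choose $g(v)$ so that, for both $i$, at least half of $v^i$ is sent into $v^{i+g(v)}$.

Each node in an equation class or in $V_0$ represents a local assignment $\beta$. If its image does not represent $\beta+g$, then at least $\lambda_v/2$ of its edges are sent to non-edges, for one of its variables $v$. Different nodes lose different edges.

If $g$ violates $q$, this happens to every node in the class of $q$, at a total cost of at least $\lambda_q^2/2$. So the defect of $g$ is below $16N$. Each exceptional node of $V_0$ costs at least $8/\delta$, so there are fewer than $\delta N$ of them. ∎

## D Proof of Lemma 4

The triples $(c,j,a)$ have the same distribution in both samples. With probability $1-o(1)$, each $j$ occurs at most $|I|/100$ times. Condition on the values of $j$, and assume this event.

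View queries as linear forms on $\mathbb F_2^I$. A set of $t$ queries adds up to zero only if its $3t$ indices can be matched in equal pairs. This requires $t\ge2$, and has probability at most $(3t/|I|)^{3t/2}$. The queries with a given $j$ are therefore dependent with probability at most

$$\sum_{2\le t\le|I|/100}\left(\frac{e|I|}{100t}\right)^t\left(\frac{3t}{|I|}\right)^{3t/2}\le\sum_{t\ge2}0.15^t\frac t{|I|}=O(1/m).$$

Since $J=O(\log m)$, they are independent for every $j$ with probability $1-o(1)$. Each $S^j$ is uniform on the coordinates in $I$. In this case, then, the answers $S^j(a)$ are independent and uniform in $\Sigma$, just like the values $y$ in a sample from $\mathcal A$. ∎

## E Proof of Lemma 5

**Choosing the labels.** For a secret $\mathbf S$, put $E_\tau=(E(S^j)_\tau)_{j\in[J]}$. Let $M$ be a function on $[K]$ with at most $2^r$ values. Say that a permutation $\pi$ of $[K]$ *fits* at $\tau$ if
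$$o_{\pi(\tau)}=o_\tau+E_\tau\qquad\text{and}\qquad M(\pi(\tau))=M(\tau).$$
Some permutation fails at no more positions than the $\ell_1$ distance between the histograms of $(M(\tau),o_\tau)$ and $(M(\tau),o_\tau+E_\tau)$.

Take the labels independent and uniform. The histograms have at most $2^r2^{rJ}\le2^r\sqrt K$ cells. Corresponding counts are binomial with the same mean, so their expected absolute difference is at most twice the square root of that mean. By Cauchy–Schwarz, the expected distance is $O(K^{3/4})$.

Let $\pi$ be a best permutation for constant $M$, and $\pi_a$ a best one for $M(\tau)=M_{a,\tau}$. Call $\tau$ *good* for $a$ if both fit at $\tau$, and let $\beta_a$ count the other positions. We can fix labels with $\mathbb E_{\mathbf S,a}\beta_a=O(K^{3/4})$. By Markov's inequality, $\mathbb E_a\beta_a=o(K)$ with probability $1-o(1)$ over $\mathbf S$.

**Aligning to a template.** Let $G^*$ be the frame with disjoint uncut strands from each $(\tau,w)\in V_0$ to $(\pi(\tau),w)\in V_\ell$. Take $x=(c,j,a,y)$ with $y=S^j(a)$. By Lemma 2, some solution $g'$ with input $(S^j,y)$ passes all tests for $a$. Then $g=g'+E(S^j)+F(y)$ is a solution with zero input.

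Apply the automorphism induced by $g$ to $G_x$. Next, extend the map $\pi_a(\tau)\mapsto\pi(\tau)$, defined for good $\tau$, to a label-preserving permutation of $[K]$. Apply it to the first coordinate of $V_\ell$. Both operations preserve the frame.

For good $\tau$, the left piece that now starts at $(\tau,w)$ and the right piece that now ends at $(\pi(\tau),w)$ have cut positions
$$(w+g_\tau+F(y)_\tau+o_\tau^j)|_{M_{a,\tau}}\qquad\text{and}\qquad(w+o_\tau^j+E(S^j)_\tau)|_{M_{a,\tau}}.$$
These are equal, because $g'$ passes $\tau$. By permuting the inner layers, we can lay both pieces along the corresponding strand of $G^*$, for all good $\tau$ and all $w$ at once. Place the remaining nodes arbitrarily within their layers, and call the result $H_x$.

At most $\ell2^r\beta_a$ edges of $H_x$ are missing from $G^*$, and $G^*$ has exactly $N$ more edges than $H_x$. Hence $\operatorname{ed}(H_x,G^*)\le N+2\ell2^r\beta_a$. The triangle inequality completes the proof. ∎

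## F Proof of Lemma 6

We use the notation of Section 6, and set $\mu(x,z)=0$ if $x,z$ are not close or if $c(x)=c(z)$. By Lemma 7,
$$\mathbb E\min\{\operatorname{ed}(H_x,H_z),4N\}\ge4N(1-1/B)-2\,\mathbb E\mu(x,z).$$
It suffices to prove that $\mathbb E\mu\le6N/B$. We first replace the routes by a map that does not depend on $x$, and then apply Lemma 2.

**Discarding rare links.** Call a link *rare* if it belongs to less than a fraction $1/B$ of the graphs. Fix $x$, a piece of $H_x$ that has a rare link, and one such link. A shared route that uses a link of this piece uses all its links. So the chosen link must either belong to $H_z$ or lie in window $c(z)$. This has probability at most $2/B$ over $z$.

There are $2N$ pieces, each used by at most one shared route. Hence, on average, at most $4N/B$ shared routes have a rare link in window $c(z)$.

**Removing the dependence on $x$.** Let $z'$ be a third independent index. Define a partial map $\pi_{z,z'}$ from the first layer of $H_z$ to its last layer. It follows the links of $H_z$, except in window $c(z)$, where it follows a link of $H_{z'}$. It is undefined if a required link does not exist, or if the endpoint is outside the last layer of $H_z$.

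If $x$ is close to $z$, let $\Gamma_x$ be the set of nodes $v$ in its domain such that $v$ and $\pi_{z,z'}(v)$ lie on pieces of $H_x$ with equal cut positions. Otherwise let $\Gamma_x$ be empty.

Consider a route counted by $\mu(x,z)$ whose link in window $c(z)$ is not rare. With probability at least $1/B$, that link belongs to $H_{z'}$. In this case the route starts in $\Gamma_x$. Therefore

$$\mathbb E\mu\le4N/B+B\,\mathbb E_{z,z',x}|\Gamma_x|.\tag{4}$$

**Conflicting claims.** Fix $z,z'$, and let $x=(c,j,a,y)$ and $x'=(c,j,a,y')$, with $y\ne y'$. We claim that

$$|\Gamma_x\cap\Gamma_{x'}|\le2\delta N.\tag{5}$$

We may assume that both are close to $z$, so that $\operatorname{ed}(H_x,H_{x'})<8N$. Apply Lemma 3 to the induced map from $G_x$ to $G_{x'}$, and let $g$ be the resulting assignment.

Take $v\in\Gamma_x\cap\Gamma_{x'}$ that is not one of the at most $\delta N$ exceptional nodes. It corresponds to some $(\tau,w)$ in $G_x$, and to $(\tau,w+g_\tau)$ in $G_{x'}$. The node $\pi_{z,z'}(v)$ has the same class, say $(o,w')$, in both graphs. Equal cut positions have equal masks and equal entries on them. Hence, on the coordinates in $M_{a,\tau}$,
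$$w+F(y)_\tau+o_\tau^j\;=\;w'+o^j\;=\;w+g_\tau+F(y')_\tau+o_\tau^j.$$
So $g+F(y)+F(y')$ passes $\tau$ for $a$. This assignment has input $(0,y+y')$, and the same defect as $g$. By Lemma 2 it passes at most $\delta K$ tests, which account for at most $\delta N$ nodes. This proves (5).

Finally, fix $c,j,a$, and let $\theta(v)$ be the fraction of $y\in\Sigma$ with $v\in\Gamma_{(c,j,a,y)}$. By (5),
$$\sum_v\theta(v)^2\le(1/|\Sigma|+2\delta)N\le3\delta N.$$
Cauchy–Schwarz gives $\mathbb E_y|\Gamma_x|=\sum_v\theta(v)\le\sqrt{3\delta}\,N$. Substituting in (4), with $\delta=B^{-4}$, yields $\mathbb E\mu\le(4+\sqrt3)N/B\le6N/B$. ∎
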